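\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Gap}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\full}{\mathrm{full}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{The Exact Finite-Population Nash Gap of\\ Entropy-Regularized Mean-Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An equilibrium of a finite entropy-regularized mean-field game is known to be an $\epsilon$-Nash equilibrium of the regularized $N$-agent game with $\epsilon=\OO(1/\sqrt N)$.
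In this work, we determine the smallest $\epsilon$ that can be guaranteed.
For decoupled dynamics and rewards given by a continuous function of an average of pairwise interactions, we find an exact formula for the worst-case Nash gap, valid for every population size, horizon and temperature.
Two moduli of smoothness of the reward function determine this gap up to absolute constants.
For Lipschitz rewards, the worst case is asymptotic to $\beta D^2/(\pi N)$, where $\beta$ is the inverse temperature and $D$ is the sum of the Lipschitz constants over time.
For smooth rewards it is of order $1/N^2$, and we characterize the rewards that give each intermediate rate.
We then obtain bounds of optimal order for fully informed agents and for coalitions, and we extend the rates to population-dependent dynamics.
Finally, we compute the gap in closed form for a resource allocation problem and for fixed games that attain the exponents.
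\end{abstract}

\section{Introduction}

Policies for robot swarms, traffic networks and markets are often designed for an infinite population and then handed to finitely many agents.
Mean-field games~\cite{HMC,LL} justify this practice by bounding the \emph{Nash gap}, which is the most that one of the $N$ agents can gain by departing from the prescribed policy.
In discrete time, the gap was shown to vanish in~\cite{SBR}.
For finite state spaces and Lipschitz data, bounds of order $1/\sqrt N$ were proved in~\cite{CF,YGH}.
A recent account of the discrete theory is~\cite{GL}.

Entropy regularization was brought into finite mean-field games to stabilize the computation of equilibria~\cite{AKS,CK}.
Guan, Zhou, Pakniyat and Tsiotras~\cite{GZPT} used its reference policy to steer the population.
They proved that the entropy-regularized mean-field equilibrium (ER-MFE) has a gap of order at most $1/\sqrt N$ in the regularized $N$-agent game~\cite[Thm.~2]{GZPT}.
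Their argument compares each $N$-agent value with its limit, and it makes no use of the regularization.

Better rates are available in other models.
Kolokoltsov, Troeva and Yang~\cite{KTY} obtained $\OO(1/N)$ for diffusions with smooth coefficients.
Huang and Yang~\cite{HY} obtained $\OO(1/N)$ for linear-quadratic games, against deviations that observe all states.
Liu~\cite{Liu} recently proved such a bound for entropy-regularized linear-quadratic games by writing the gap as a relative entropy.
We borrow two ideas from the literature.
One is that a relative entropy penalty makes the loss quadratic in the payoff error, which also underlies fast rates in offline learning~\cite{CZ}.
The other is that smooth functions of the empirical distribution have a bias of order $1/N$~\cite{KTY,GLM}.

In contrast to these upper bounds, we ask for the exact value of the worst-case gap, and for the property of the reward that governs it.

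\textit{Contributions:}
Our main result, Theorem~\ref{thm:exact}, computes the worst-case gap in the model of~\cite{GZPT} for every $N$, every horizon, every temperature and every continuous reward nonlinearity.
It needs no contraction condition, and it does not involve the number of states or actions.
Theorem~\ref{thm:rate} turns the formula into matching upper and lower rates.
Under the hypotheses of~\cite{GZPT}, the gap is $\OO(1/N)$ and we identify the sharp constant.
For each $r\in[1,2]$ we give a necessary and sufficient condition for the rate $\OO(N^{-r})$, and we show that only constant nonlinearities guarantee $o(N^{-2})$.
Theorem~\ref{thm:full} treats agents who observe the whole population, as well as coalitions.
Theorem~\ref{thm:coupled} shows that the rates up to $N^{-2}$ persist for general rewards and coupled dynamics.
As in~\cite{GZPT}, all gaps refer to the regularized payoffs.

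\section{Problem Formulation}

There are $N\ge2$ agents, a finite state space $\S$, a finite action space $\A$, and times $t=0,\dots,H$.
The trajectory of agent $i$ is $\tau^i=(s^i_0,a^i_0,\dots,s^i_H,a^i_H)$, and the empirical distribution is $\mu^N_t=\frac1N\sum_{k=1}^N\delta_{s^k_t}$.

\paragraph{Dynamics}
The initial states are independent with law $\mu_0$.
Given the past, the agents move independently according to a kernel $\T(s'|s,a)$.
We allow $\T$ to depend on $\mu^N_t$ only in Section~\ref{sec:mf} and Section~\ref{sec:coupled}.

\paragraph{Rewards}
Agent $i$ receives $\R_t(s^i_t,a^i_t,\mu^N_t)$, where
\begin{equation}\label{eq:reward}
\R_t(s,a,\mu)=\Theta_t\Big(\sum_{s'\in\S}L_t(s,a,s')\mu(s')\Big).
\end{equation}

\begin{assumption}\label{as:cont}
Each $L_t$ takes values in $I=[-1,1]$, and each $\Theta_t$ is continuous on $I$.
\end{assumption}

This assumption is in force whenever the rewards have the form~\eqref{eq:reward}.
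A bound $|L_t|\le L_{\max}$ is reduced to it by rescaling the argument of $\Theta_t$.
The next assumption is used only where it is mentioned.

\begin{assumption}\label{as:lip}
Each $\Theta_t$ is $K$-Lipschitz, with $K>0$. We set $D=(H+1)K$.
\end{assumption}

Together, these are the hypotheses of~\cite{GZPT}, with $K=K_\Theta L_{\max}$ in the notation of that paper.

\paragraph{Policies}
A policy is \emph{Markov} if it uses only the time and the agent's current state.
It is \emph{private} if it uses only the agent's own history.
An \emph{informed} policy may use the current states and the past states and actions of all agents.
The agents draw their actions independently given the history.

\paragraph{Expected cumulative reward}
Fix $\beta>0$ and a Markov reference policy $\rho$ with positive entries.
Under a profile $\sigma$, let $\sigma^i_t$ be the action distribution of agent $i$ at the current history. The agent's payoff is
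\[
J^i(\sigma)=\E^\sigma\sum_{t=0}^H\Big[\R_t(s^i_t,a^i_t,\mu^N_t)-\frac1\beta\log\frac{\sigma^i_t(a^i_t)}{\rho_t(a^i_t|s^i_t)}\Big].
\]

\begin{definition}
The Nash gap of a Markov policy $\pi^*$ is
\[
\epsilon_N=\sup_{\sigma^1\ \mathrm{private}}J^1(\sigma^1,\pi^*,\dots,\pi^*)-J^1(\pi^*,\dots,\pi^*).
\]
The same supremum over informed policies is denoted by $\epsilon_N^\full$.
\end{definition}

Only Markov deviations are considered in~\cite{GZPT}.
All our lower bounds on $\epsilon_N$ are realized by Markov deviations, so the results hold unchanged for that definition.
We write $f\asymp g$ if each of $f,g$ is at most an absolute constant times the other.
An undecorated $\pi$ is the number $3.14\ldots$

\section{Mean Field Approximation}\label{sec:mf}

Everything in this section holds for arbitrary rewards $\R_t(s,a,\mu)$ and kernels $\T(s'|s,a,\mu)$ that are continuous in $\mu$.

\subsection{Representative Agent}

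Against a fixed flow $\mu^*$, the regularized control problem is solved by the soft Bellman recursion~\cite{FPT,CK}.
Starting from $V_{H+1}=0$, it reads
\begin{equation}\label{eq:bellman}
\begin{gathered}
Q_t(s,a)=\R_t(s,a,\mu^*_t)+\sum_{s'}\T(s'|s,a,\mu^*_t)V_{t+1}(s'),\\
V_t(s)=\frac1\beta\log\sum_a\rho_t(a|s)e^{\beta Q_t(s,a)},\qquad
\pi^*_t(a|s)=\rho_t(a|s)e^{\beta(Q_t(s,a)-V_t(s))}.
\end{gathered}
\end{equation}

\begin{definition}
A pair $(\pi^*,\mu^*)$ is an ER-MFE if~\eqref{eq:bellman} holds, $\mu^*_0=\mu_0$, and
$\mu^*_{t+1}(s')=\sum_{s,a}\mu^*_t(s)\pi^*_t(a|s)\T(s'|s,a,\mu^*_t)$ for $t<H$.
\end{definition}

An ER-MFE exists for every $\beta>0$ by Brouwer's theorem; see~\cite[Prop.~3]{CK}.
From now on $(\pi^*,\mu^*)$ is any ER-MFE, and $\PP$ and $\E$ refer to the $N$-agent system in which everyone uses $\pi^*$.
Note that $\pi^*$ has positive entries.

\subsection{Deviating Agents}

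The finite population perturbs the recursion~\eqref{eq:bellman} by
\[
\xi_t(s,a,\mu)=\R_t(s,a,\mu)+\sum_{s'}\T(s'|s,a,\mu)V_{t+1}(s')-Q_t(s,a).
\]
For decoupled dynamics this is simply $\R_t(s,a,\mu)-\R_t(s,a,\mu^*_t)$. We set
\[
\Xi^i=\sum_{t=0}^H\xi_t(s^i_t,a^i_t,\mu^N_t),\qquad
\bar\Xi=\E[\Xi^1\,|\,\tau^1],\qquad
\Lambda(Y)=\log\E e^{Y-\E Y}.
\]
We will use the Gibbs variational inequality~\cite[Ch.~4]{BLM}: for any law $\PP'\ll\PP$,
\begin{equation}\label{eq:gibbs}
\E'Y-\tfrac1\beta\KL(\PP'\|\PP)\le\tfrac1\beta\log\E e^{\beta Y},
\end{equation}
with equality when $d\PP'/d\PP$ is proportional to $e^{\beta Y}$.

\begin{lemma}\label{lem:gap}
Suppose that the agents in a set $\C$ switch from $\pi^*$ to informed policies, giving a profile $\sigma$. Let $F=\sum_{i\in\C}\Xi^i$. Their total gain equals
\begin{equation}\label{eq:identity}
\E^\sigma F-\E F-\tfrac1\beta\KL(\PP^\sigma\|\PP).
\end{equation}
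In particular, $\beta\epsilon_N^\full\le\Lambda(\beta\Xi^1)$ and $\beta\epsilon_N\le\Lambda(\beta\bar\Xi)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:bellman}, $\frac1\beta\log(\pi^*_t/\rho_t)=Q_t-V_t$.
Hence the $t$-th summand of $J^i(\sigma)$ has the same expectation as
\[
\xi_t(s^i_t,a^i_t,\mu^N_t)+V_t(s^i_t)-V_{t+1}(s^i_{t+1})-\frac1\beta\log\frac{\sigma^i_t(a^i_t)}{\pi^*_t(a^i_t|s^i_t)}.
\]
The terms in $V$ telescope to $V_0(s^i_0)$, whose law does not depend on $\sigma$.
The product of the ratios $\sigma^i_t/\pi^*_t$ over $t$ and $i\in\C$ is $d\PP^\sigma/d\PP$. This proves~\eqref{eq:identity}.

Taking $\C=\{1\}$ and applying~\eqref{eq:gibbs} bounds $\epsilon_N^\full$.
For a private deviation, the density is a function of $\tau^1$.
Then $\E^\sigma\Xi^1=\E^\sigma\bar\Xi$, and we apply~\eqref{eq:gibbs} to $\bar\Xi$ instead.
\end{proof}

The largest value of $\Lambda$ on a given range is classical; it is the logarithm of Specht's ratio~\cite{Specht}.
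Let $\phi(0)=0$, and for $x>0$ let
\[
\phi(x)=x\coth x-1+\log\frac{\sinh x}{x},\qquad
q(x)=\frac12\Big(1+\frac1x-\coth x\Big)\in\Big(0,\frac12\Big).
\]

\begin{lemma}\label{lem:phi}
If $Y$ takes values in an interval of length $2x$, then $\Lambda(Y)\le\phi(x)$.
Equality holds if $Y$ equals the upper endpoint with probability $q(x)$ and the lower endpoint otherwise.
The function $\phi$ is continuous and nondecreasing, and
\begin{equation}\label{eq:phi}
\log\cosh x\le\phi(x)\le\min\{x^2/2,\,2x\}.
\end{equation}
Moreover, every bounded $Y$ satisfies
\begin{equation}\label{eq:two}
\Lambda(Y)\le\log\E\cosh(2Y),\qquad \Lambda(Y)\le\E[e^Y-1-Y].
\end{equation}
\end{lemma}

\begin{proof}
Deferred to the appendix.
\end{proof}

By~\eqref{eq:phi}, $\phi(x)\asymp\min\{x^2,x\}$, and $\phi(x)=x^2/2+\OO(x^4)$ near zero.

\section{Error Bounds for Entropy-Regularized Mean Field Games}

\subsection{The Worst-Case Gap}

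Let $\theta$ be continuous on $I$, let $y\in I$, and let $\nu$ be a finitely supported law on $I$ with mean $m$.
For independent $X_k\sim\nu$, define
\[
b_N(\theta;\nu,y)=\E\,\theta\Big(\frac{y+X_2+\dots+X_N}{N}\Big)-\theta(m),\qquad
\Delta_N(\theta)=\frac12\Big(\sup_{\nu,y}b_N-\inf_{\nu,y}b_N\Big).
\]
Here $y$ stands for an agent's interaction with itself, and the $X_k$ for its interactions with the others.
The number $\Delta_N(\theta)$ depends only on $N$ and the scalar function $\theta$.

Fix $N$, $H$, $\beta$ and $\Theta=(\Theta_0,\dots,\Theta_H)$.
Let $\Gap_N(\Theta)$ be the supremum of $\epsilon_N$ over all choices of $\S,\A,\mu_0,L,\rho$ and decoupled $\T$, and over all their ER-MFEs.

\begin{theorem}\label{thm:exact}
For all $N\ge2$, $H\ge0$, $\beta>0$ and continuous $\Theta_0,\dots,\Theta_H$,
\[
\Gap_N(\Theta)=\frac1\beta\,\phi\Big(\beta\sum_{t=0}^H\Delta_N(\Theta_t)\Big).
\]
The supremum is the same if it is restricted to games with a unique ER-MFE.
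\end{theorem}

\begin{proof}
Put $W=\sum_t\Delta_N(\Theta_t)$.

\emph{Upper bound.}
Under $\PP$ the trajectories are independent, and $s^k_t\sim\mu^*_t$.
Let $\nu_{t,s,a}$ be the law of $L_t(s,a,s')$ for $s'\sim\mu^*_t$. Then
\[
\bar\Xi=\sum_{t=0}^H b_N\big(\Theta_t;\,\nu_{t,s^1_t,a^1_t},\,L_t(s^1_t,a^1_t,s^1_t)\big).
\]
This variable lies in a fixed interval of length $2W$, so Lemmas~\ref{lem:gap} and~\ref{lem:phi} give $\beta\epsilon_N\le\phi(\beta W)$.

\emph{Lower bound.}
We may assume $W>0$.
For each $t$, choose pairs $(\nu_t^+,y_t^+)$ and $(\nu_t^-,y_t^-)$ that nearly attain the supremum and the infimum of $b_N(\Theta_t;\cdot,\cdot)$.
We build a game in which the first action selects one of these two sequences.

Each agent has a permanent type $z=(\ell,(z^j_t)_{t\le H,\,j=\pm})$ with independent coordinates.
The label $\ell$ is uniform on $\{1,\dots,M\}$, and $z^j_t\sim\nu^j_t$.
The states are the pairs $(z,j)$ with $j\in\{\circ,+,-\}$, and $\A=\{+,-\}$.
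An agent starts at $(z,\circ)$, from which action $a$ leads to $(z,a)$. All other states are absorbing.
The \emph{branch} of $(s,a)$ is $a$ if $s=(z,\circ)$, and it is $j$ if $s=(z,j)$ with $j\ne\circ$.
If $(s,a)$ has branch $j$ and $s'$ has type $\tilde z$, set
\[
L_t(s,a,s')=\begin{cases}y^j_t&\text{if $s$ and $s'$ have the same label},\\ \tilde z^j_t&\text{otherwise}.\end{cases}
\]
Then $L_t(s,a,s)=y^j_t$.
Whatever policy generates the state $s'$, the value $L_t(s,a,s')$ has the law
$\nu^j_{t,M}=(1-\frac1M)\nu^j_t+\frac1M\delta_{y^j_t}$.

The mean-field rewards are therefore the same for all flows generated by policies, and so the ER-MFE is unique.
Along branch $j$ these rewards sum to a constant $c^j$, which depends neither on the type nor on $\rho$.
Taking $\rho_0$ independent of the state, we get $\pi^*_0(j|z,\circ)\propto\rho_0(j)e^{\beta c^j}$.
Also $\bar\Xi=B^{a^1_0}$, where $B^j=\sum_tb_N(\Theta_t;\nu^j_{t,M},y^j_t)$.

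For fixed $N$, the quantity $b_N$ is continuous in the weights of $\nu$.
By our choice of the pairs and by taking $M$ large, we can make $x=\beta(B^+-B^-)/2$ positive and arbitrarily close to $\beta W$.
Choose $\rho_0$ so that $\pi^*_0(+|z,\circ)=q(x)$.
Let agent~1 pick its first action $j$ with probability proportional to $\pi^*_0(j|z,\circ)e^{\beta B^j}$, and follow $\pi^*$ afterwards.
This Markov deviation has density proportional to $e^{\beta\bar\Xi}$.
By~\eqref{eq:identity} and the equality cases of~\eqref{eq:gibbs} and Lemma~\ref{lem:phi}, it gains exactly $\phi(x)/\beta$.
Letting $x\to\beta W$ completes the proof.
\end{proof}

\subsection{Convergence Rate Analysis}

It remains to evaluate $\Delta_N$.
We use the modulus of continuity and the second Ditzian--Totik modulus,
\begin{align*}
\omega_1(\theta,h)&=\sup\{|\theta(x)-\theta(x')|:\ x,x'\in I,\ |x-x'|\le h\},\\
\omega_2(\theta,h)&=\sup\{|\theta(x+u)-2\theta(x)+\theta(x-u)|:\ x\pm u\in I,\ |u|\le h\sqrt{1-x^2}\}.
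\end{align*}
The Bernstein polynomial $\mathsf B_N\theta(m)$ is the expectation of $\theta$ at the average of $N$ independent $\pm1$ variables with mean $m$.
Such polynomials are familiar as payoffs in two-action games~\cite{PLN}.
We need two results from approximation theory, transferred from $[0,1]$ to $I$ by an affine map.
The first is due to Ditzian and Totik, and the second to Totik and to Knoop and Zhou.

\begin{lemma}[{\cite[Thm.~2.1.1]{DT}, \cite{Totik,KZ}}]\label{lem:approx}
There is an absolute constant $C$ such that, for all continuous $\theta$ and all $N$,
\begin{gather*}
\inf_g\Big\{\|\theta-g\|_\infty+\tfrac1N\|(1-x^2)g''\|_\infty\Big\}\le C\,\omega_2(\theta,N^{-1/2}),\\
\omega_2(\theta,N^{-1/2})\le C\,\|\mathsf B_N\theta-\theta\|_\infty.
\end{gather*}
The infimum is over continuous $g$ on $I$ with $g'$ locally absolutely continuous on $(-1,1)$.
\end{lemma}

\begin{lemma}\label{lem:delta}
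(a) For all continuous $\theta$ and $N\ge2$, we have
$\Delta_N(\theta)\asymp\omega_1(\theta,1/N)+\omega_2(\theta,N^{-1/2})$.

(b) The supremum $\kappa_N$ of $\Delta_N(\theta)$ over $1$-Lipschitz $\theta$ satisfies $|\kappa_N-\sqrt{2/(\pi N)}|\le4/N$.
\end{lemma}

\begin{proof}
Deferred to the appendix.
\end{proof}

The first modulus measures an agent's effect on its own reward. The second measures the effect of sampling the other agents.

\begin{theorem}\label{thm:rate}
Let $\Omega_N=\sum_{t=0}^H[\omega_1(\Theta_t,1/N)+\omega_2(\Theta_t,N^{-1/2})]$.
\begin{enumerate}
\item[(a)] For all values of the parameters, $\Gap_N(\Theta)\asymp\min\{\beta\Omega_N^2,\,\Omega_N\}$.
\item[(b)] Under Assumption~\ref{as:lip}, every ER-MFE satisfies
\[
\epsilon_N\le\frac1\beta\phi(\beta D\kappa_N)\le\frac{\beta D^2}{2}\Big(\sqrt{\frac2{\pi N}}+\frac4N\Big)^2 .
\]
The first bound is the best possible for all $N,H,\beta,K$. For fixed $\beta$ and $D$, it equals $\beta D^2/(\pi N)+\OO(N^{-3/2})$.
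\item[(c)] Fix $\beta$, a sequence $\Theta$ satisfying Assumption~\ref{as:lip}, and $r\in[1,2]$.
Then $\Gap_N(\Theta)=\OO(N^{-r})$ if and only if $\omega_2(\Theta_t,h)=\OO(h^r)$ as $h\to0$ for every $t$.
Also, $\Gap_N(\Theta)=o(N^{-2})$ if and only if every $\Theta_t$ is constant.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (a) and (b) follow from Theorem~\ref{thm:exact} and Lemmas~\ref{lem:phi} and~\ref{lem:delta}.

For (c), we have $\Omega_N\to0$, so $\Gap_N(\Theta)\asymp\beta\Omega_N^2$ for large $N$.
The first equivalence follows because $\omega_1(\Theta_t,1/N)\le KN^{-r/2}$ and $\omega_2$ is monotone in $h$.
If $\Omega_N=o(1/N)$, then the oscillation of $\Theta_t$, which is at most $2N\omega_1(\Theta_t,1/N)$, is zero. Conversely, constant functions give $\Omega_N=0$.
\end{proof}

In particular, the gap is $\OO(N^{-1-\alpha})$ if each $\Theta'_t$ is $\alpha$-H\"older, and $\OO(N^{-2})$ if each $\Theta_t$ is of class $C^2$.
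By (a), the rate $1/\sqrt N$ of~\cite{GZPT} already holds when each $\Theta_t$ is only $\frac12$-H\"older.
By (b), Lipschitz rewards produce a gap of order $D/\sqrt N$ only when $\beta D$ is at least of order $\sqrt N$.

\subsection{Informed Agents and Coalitions}

A private deviation exploits only the bias of the rewards, whereas an informed one also exploits their fluctuations.
The next lemma controls the latter.

\begin{lemma}\label{lem:cosh}
Under Assumption~\ref{as:lip}, for all $\lambda\ge0$,
\[
\E\cosh(\lambda\Xi^1)\le\cosh(2\lambda D/N)\,e^{(N-1)\phi(\lambda D/N)}\le e^{\lambda^2D^2(N+3)/(2N^2)}.
\]
For a set $\C$ of $k$ agents and $i\in\C$, put $\tilde\mu_t=\frac1N(k\mu^*_t+\sum_{j\notin\C}\delta_{s^j_t})$ and $\tilde\Xi^i=\sum_t\xi_t(s^i_t,a^i_t,\tilde\mu_t)$.
Then $\E\cosh(\lambda\tilde\Xi^i)\le e^{\lambda^2D^2/(2N)}$.
\end{lemma}

\begin{proof}
Deferred to the appendix.
\end{proof}

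For given $N,H,\beta,K$, let $\Gap_N^\full$ be the supremum of $\epsilon_N^\full$ over all games satisfying Assumptions~\ref{as:cont} and~\ref{as:lip} and all their ER-MFEs.

\begin{theorem}\label{thm:full}
Let Assumption~\ref{as:lip} hold, and put $\Psi_N=(N/\beta)\,\phi(\beta D/N)$.
\begin{enumerate}
\item[(a)] We have $\Gap_N^\full\ge\Psi_N$ and $\Gap_N^\full\asymp\Psi_N\asymp\min\{\beta D^2/N,D\}$.
The ratio $\Gap_N^\full/\Psi_N$ tends to $1$ whenever $N\to\infty$ and $\beta D/\sqrt N$ tends to $0$ or to $\infty$.
In particular, $\Gap_N^\full\sim\beta D^2/(2N)$ for fixed $\beta$ and $D$.
\item[(b)] If $k$ agents switch to informed policies, their average gain is at most $\beta D^2(4/N+9k^2/N^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For the lower bound, use the dynamics from the proof of Theorem~\ref{thm:exact} with $M$ branches and uniform $\rho$.
The types are now vectors $z\in\{\pm1\}^M$ with independent coordinates, each equal to $1$ with probability $q(\beta D/N)$.
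Let $\Theta_t(x)=Kx$. On branch $j$, let $L_t(s,a,s')$ be the $j$-th coordinate of the type of $s'$.
All branches have the same mean-field reward, so $\pi^*$ is uniform.

Let $Y_j$ be the population average of the $j$-th coordinate minus its mean.
The $Y_j$ are i.i.d., they are observed at time $0$, and $\Xi^1=DY_j$ on branch $j$.
By~\eqref{eq:identity}, choosing branch $j$ with probability proportional to $e^{\beta DY_j}$ gains
\[
\frac1\beta\E\log\Big(\frac1M\sum_{j=1}^Me^{\beta DY_j}\Big)\ \xrightarrow[M\to\infty]{}\ \frac1\beta\log\E e^{\beta DY_1}=\Psi_N .
\]
The limit follows from the law of large numbers and bounded convergence, and the last equality from Lemma~\ref{lem:phi}.

For the upper bounds, put $x=\beta D\sqrt{N+3}/N$ and $Y=\beta\Xi^1/x$.
Then $\beta\epsilon_N^\full\le\Lambda(xY)$, and Lemma~\ref{lem:cosh} gives $\E\cosh(\lambda Y)\le e^{\lambda^2/2}$. Letting $\lambda\to0$ shows that $\E Y^2\le1$.
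From~\eqref{eq:two} and $|\Xi^1|\le2D$ we get $\Lambda(xY)\le\min\{2x^2,4\beta D\}\asymp\beta\Psi_N$.

If $x\le1$, then $|\sinh(xY)-xY|\le x^3\cosh Y$. The second bound in~\eqref{eq:two} therefore gives
\[
\Lambda(xY)\le e^{x^2/2}-1+\sqrt e\,x^3 .
\]
As $x\to0$ and $N\to\infty$, both the right side and $\beta\Psi_N$ are asymptotic to $x^2/2$.

For large $x$, the first bound of Lemma~\ref{lem:cosh} and $2\beta D/N\le x$ give
\[
\Lambda(xY)\le\log\big(2\,\E\cosh(\beta\Xi^1)\big)+x\le\beta\Psi_N+\log2+2x .
\]
Since $\beta\Psi_N\asymp\min\{x^2,x\sqrt N\}$, the last two terms are negligible as $x,N\to\infty$.

(b) Let $\C$ be the set of deviators, and let $\G$ be generated by the trajectories of the other agents.
These trajectories have the same law under $\PP^\sigma$ and $\PP$.
Write $\Lambda_\G$ for $\Lambda$ computed conditionally on $\G$.
Applying~\eqref{eq:gibbs} to $F-\frac1\beta\log\E[e^{\beta F}|\G]$ bounds the total gain~\eqref{eq:identity} by $\frac1\beta\E\Lambda_\G(\beta F)$.

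Put $F_1=\sum_{i\in\C}\tilde\Xi^i$ and $F_2=F-F_1$. By the Cauchy--Schwarz inequality,
\[
\Lambda_\G(\beta F)\le\tfrac12\Lambda_\G(2\beta F_1)+\tfrac12\Lambda_\G(2\beta F_2).
\]
Given $\G$, the $\tilde\Xi^i$ are independent. Hence~\eqref{eq:two}, Jensen's inequality and Lemma~\ref{lem:cosh} yield
\[
\E\Lambda_\G(2\beta F_1)\le\sum_{i\in\C}\log\E\cosh(4\beta\tilde\Xi^i)\le8k\beta^2D^2/N .
\]
Each summand $\Xi^i-\tilde\Xi^i$ of $F_2$ is at most $2Dk/N$ in absolute value.
Changing one trajectory $\tau^j$ with $j\in\C$ thus changes the $j$-th summand by at most $4Dk/N$.
It changes each other summand by at most $2D/N$, and so it changes $F_2$ by at most $6Dk/N$.
The bounded differences inequality states that $\Lambda(f)\le kc^2/8$ for a function $f$ of $k$ independent variables with differences at most $c$~\cite[Sec.~6.1]{BLM}.
It gives $\Lambda_\G(2\beta F_2)\le18\beta^2D^2k^3/N^2$.
Averaging the two estimates and dividing by $\beta k$ proves (b).
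\end{proof}

The rate $1/N$ therefore survives coalitions of $\sqrt N$ informed agents, and the rate of~\cite{GZPT} survives coalitions of $N^{3/4}$.
Coalition gains of order $(k/N)^2$ were found by Cohen~\cite{Cohen} in a linear-quadratic game with private information.

\subsection{Coupled Dynamics}\label{sec:coupled}

We now drop the form~\eqref{eq:reward} and let the kernel depend on the population.

\begin{assumption}\label{as:coupled}
The maps $\mu\mapsto\R_t(s,a,\mu)$ and $\mu\mapsto\T(s'|s,a,\mu)$ are Lipschitz on the simplex (the case $\alpha=0$), or they have $\alpha$-H\"older gradients on it (the case $0<\alpha\le1$).
\end{assumption}

The new difficulty is that an agent's own transitions reveal information about the population.
An agent may even make a transition that is impossible in the limit.
Let $p^*$ be the law of the representative agent's trajectory, and let $\Z=\{\tau:p^*(\tau)=0\}$.
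Let $\hat p$ be the empirical law of $\tau^1,\dots,\tau^N$, and put $\eta_N=N^{-(1+\alpha)/2}$.
We write $|\cdot|$ for the $\ell_1$ norm.
In this subsection, constants may depend on the game, on $\beta$ and on the ER-MFE, but not on $N$.

\begin{lemma}\label{lem:fluct}
Under Assumption~\ref{as:coupled}, $\E|\hat p-p^*|^4=\OO(N^{-2})$.
If $\alpha>0$, then also $\E\,\xi_t(s,a,\mu^N_t)=\OO(\eta_N)$ for each fixed $(t,s,a)$, and $\E[\hat p(\Z)^2]=\OO(\eta_N^2)$.
\end{lemma}

\begin{proof}
Deferred to the appendix.
\end{proof}

\begin{theorem}\label{thm:coupled}
Under Assumption~\ref{as:coupled}, every ER-MFE satisfies $\epsilon_N=\OO(N^{-1-\alpha})$ and $\epsilon_N^\full=\OO(N^{-1})$.
\end{theorem}

\begin{proof}
Let $U=|\hat p-p^*|\le2$. Since $\xi_t(s,a,\mu^*_t)=0$, we have $|\Xi^1|\le CU$.
Lemma~\ref{lem:gap} and the second bound in~\eqref{eq:two} give
\[
\epsilon_N^\full\le C\,\E U^2=\OO(1/N),\qquad \epsilon_N\le C\,\E\bar\Xi^2 .
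\]
This settles $\alpha=0$, because $\epsilon_N\le\epsilon_N^\full$. For $\alpha>0$ we show that $\E\bar\Xi^2=\OO(\eta_N^2)$.

The agents are exchangeable under $\PP$. Hence $\E[G\,\mathbf 1\{\tau^1=\tau\}]=\E[G\,\hat p(\tau)]$ for every symmetric function $G$ of the trajectories.
Together with Jensen's inequality, the Cauchy--Schwarz inequality and Lemma~\ref{lem:fluct}, this gives
\[
\E[\bar\Xi^2\mathbf 1\{\tau^1\in\Z\}]\le C\,\E[U^2\hat p(\Z)]=\OO(\eta_N/N)=\OO(\eta_N^2).
\]
For $\tau=(s_t,a_t)_{t\le H}\notin\Z$, take $G=\sum_t\xi_t(s_t,a_t,\mu^N_t)$. Since $|G|\le CU$,
\[
\PP(\tau^1=\tau)\,\bar\Xi(\tau)=\E[G\hat p(\tau)]
=p^*(\tau)\E G+\E[G(\hat p(\tau)-p^*(\tau))]=\OO(\eta_N)+\OO(1/N).
\]
Also $\PP(\tau^1=\tau)=\E\hat p(\tau)\to p^*(\tau)>0$, and so $\bar\Xi(\tau)=\OO(\eta_N)$.
There are finitely many trajectories, so the claim follows.
\end{proof}

\section{Examples}

In each game below the deviator makes a single relevant decision, so its gain follows exactly from~\eqref{eq:gibbs} and~\eqref{eq:identity}.

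\paragraph{Resource allocation}
We reduce the example of~\cite{GZPT} to the choice between its two rewarding nodes.
Let $H=1$. All agents start at a hub, receive no reward there, and move to node $1$ or node $2$.
The terminal reward at node $s$ is $(c_s-\mu^N_1(s))^2$, with $c_1=\frac32$ and $c_2=1$.
A coordinator who wants an even split chooses $\rho_0(1)/\rho_0(2)=e^{-3\beta/4}$, which makes that split an ER-MFE.

Given that agent~1 is at node $s$, the variable $\mu^N_1(s)-\frac12$ has mean $1/(2N)$ and second moment $1/(4N)$.
Hence $\bar\Xi=(\frac34-c_s)/N$, and
\[
\epsilon_N=\frac1\beta\log\cosh\frac{\beta}{4N}\sim\frac{\beta}{32N^2}.
\]
For $\beta=3$ and $N=10,100,1000$, the gap is approximately $9.4\times10^{-4}$, $9.4\times10^{-6}$ and $9.4\times10^{-8}$.

\paragraph{Explicit worst cases}
For $\theta(x)=x$ we have $b_N=(y-m)/N$, and so $\Delta_N=2/N$.
For $\theta(x)=x^2$,
\[
N^2b_N=2Nm(y-m)+(y-m)^2+(N-1)\operatorname{Var}(\nu).
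\]
To maximize, take $\operatorname{Var}(\nu)=1-m^2$ and, by convexity and symmetry, $y=1$.
This gives $N+2(N-1)m-(3N-2)m^2$, whose maximum is $(2N-1)^2/(3N-2)$.
The minimum is $-4(N-1)$, attained at $\nu=\delta_1$ and $y=-1$.
Thus, if every $\Theta_t$ is the square,
\[
\Gap_N(\Theta)=\frac1\beta\,\phi\Big(\frac{\beta(H+1)(4N-3)^2}{2N^2(3N-2)}\Big).
\]

\paragraph{Fixed games attaining the rates}
The extremal games in Theorems~\ref{thm:exact} and~\ref{thm:full} depend on $N$, but the exponents are attained by fixed games.
Let $H=0$, $\S=\{\pm1\}$, $\A=\{0,1\}$ and $L_0(s,a,s')=as'$, with $\mu_0$ and $\rho$ uniform.
Then $\pi^*$ is uniform. Let $Y$ be the average state and let $\zeta$ be a standard normal variable.
For $\Theta_0(x)=|x|^r$ with $1\le r\le2$, the independence of $|Y|$ and $s^1_0$ gives
\[
\epsilon_N=\frac1\beta\log\cosh\Big(\frac\beta2\E|Y|^r\Big)\sim\frac\beta8\,(\E|\zeta|^r)^2\,N^{-r}.
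\]
For $\Theta_0(x)=x$,
\[
\epsilon_N=\frac1\beta\log\cosh\frac\beta{2N}\sim\frac{\beta}{8N^2},\qquad
\epsilon_N^\full=\frac1\beta\E\log\cosh\frac{\beta Y}2\sim\frac\beta{8N}.
\]
Both exponents in Theorem~\ref{thm:coupled} are therefore optimal for every $\alpha$.

In the last game, all members of a coalition can collect $\epsilon_N^\full$ at once, so a term of order $1/N$ is needed in Theorem~\ref{thm:full}(b).
For the other term, let $H=1$ and $\S=\A=\{\pm1\}$, and let the action be the next state.
Take $L_0=0$, $L_1(s,a,s')=s'$, $\Theta_t(x)=x$ and uniform $\rho$.
If $k$ agents choose their first action $a$ with probability proportional to $e^{\beta ka/N}$, then each of them gains $\frac1\beta\log\cosh(\beta k/N)$.

\section{Conclusion}

We computed the worst-case Nash gap of an entropy-regularized mean-field equilibrium in a finite population.
At a fixed temperature and for large $N$, the gap is proportional to the square of the sampling bias of the reward.
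It is of order $1/N$ over the Lipschitz class and of order $1/N^2$ for smooth rewards, and these rates persist under coupled dynamics.
Two questions remain open here.
For informed agents, we have not found the sharp constant when $\beta D$ is of order $\sqrt N$.
For coupled dynamics, we have optimal exponents but not optimal constants; the lower bounds of~\cite{YGH} for unregularized games suggest that these constants can grow exponentially with the horizon.

\appendix

\begin{proof}[Proof of Lemma~\ref{lem:phi}]
Let $x>0$. After a translation, $|Y|\le x$ and $\E Y=ux$ with $|u|\le1$.
Convexity gives $\E e^Y\le\cosh x+u\sinh x$, with equality if $Y\in\{\pm x\}$.
The concave function $u\mapsto\log(\cosh x+u\sinh x)-ux$ is maximal at $u=1/x-\coth x=2q(x)-1$, where its value is $\phi(x)$.
This extremal description shows that $\phi$ is nondecreasing, and $u=0$ gives the lower bound in~\eqref{eq:phi}.
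The upper bounds follow from Hoeffding's lemma~\cite[Lemma~2.2]{BLM} and from $Y-\E Y\le2x$. They also give continuity at $0$.

If $Y'$ is an independent copy of $Y$, then convexity gives
$\E e^{Y-\E Y}\le\E e^{Y-Y'}=\E\cosh(Y-Y')\le\E\cosh(2Y)$.
The second bound in~\eqref{eq:two} follows from $\log v\le v-1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:delta}]
(a) Let $b^*=\sup_{\nu,y}|b_N(\theta;\nu,y)|$. Since $b_N(\theta;\delta_y,y)=0$, we have $b^*/2\le\Delta_N(\theta)\le b^*$.
Let $\bar X$ be the average of $N$ independent samples from $\nu$, and put $A(\theta,\nu)=\E\theta(\bar X)-\theta(m)$.
This is the average of $b_N(\theta;\nu,y)$ over $y\sim\nu$.

Taking $\nu$ supported on $\{\pm1\}$ and using Lemma~\ref{lem:approx}, we get
\[
b^*\ge\|\mathsf B_N\theta-\theta\|_\infty\ge\omega_2(\theta,N^{-1/2})/C .
\]
Next let $x<x'$ be points of $I$ with $x'-x\le1/N$.
If $x\le0$, take $\nu=\delta_x$ and $y=x+N(x'-x)$. Otherwise take $\nu=\delta_{x'}$ and $y=x'-N(x'-x)$.
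In both cases $y\in I$ and $|b_N|=|\theta(x')-\theta(x)|$. Hence $b^*\ge\omega_1(\theta,1/N)$.

Conversely, $|b_N-A(\theta,\nu)|\le\omega_1(\theta,2/N)\le2\omega_1(\theta,1/N)$.
If $|m|=1$, then $A(\theta,\nu)=0$, so assume $|m|<1$.
For $u\in I$ and $v$ between $m$ and $u$, concavity gives $(1-v^2)|u-m|\ge(1-m^2)|u-v|$.
For $g$ as in Lemma~\ref{lem:approx}, it follows that
\[
|g(u)-g(m)-g'(m)(u-m)|=\Big|\int_m^u(u-v)g''(v)\,dv\Big|\le\|(1-x^2)g''\|_\infty\frac{(u-m)^2}{1-m^2},
\]
where the endpoints $u=\pm1$ are covered by continuity.
Put $u=\bar X$ and use $\operatorname{Var}(\bar X)\le(1-m^2)/N$. This yields
\[
|A(\theta,\nu)|\le2\|\theta-g\|_\infty+\tfrac1N\|(1-x^2)g''\|_\infty .
\]
Taking the infimum over $g$ and applying Lemma~\ref{lem:approx} proves (a).

(b) Let $S=\sum_{k=2}^N(X_k-m)$ and $v=\operatorname{Var}(\nu)$.
Goldstein's mean central limit theorem~\cite{Goldstein} states that a standardized sum of $n$ i.i.d.\ variables is within Wasserstein-1 distance $\E|X-m|^3/(v^{3/2}\sqrt n)$ of the standard normal law.
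We test it on the absolute value and use $\E|X-m|^3\le2v$ to get
\begin{equation}\label{eq:clt}
\Big|\E|S|-\sqrt{2v(N-1)/\pi}\Big|\le2 .
\end{equation}
This also holds when $v=0$.
For $1$-Lipschitz $\theta$, we obtain $|b_N|\le(2+\E|S|)/N\le\sqrt{2/(\pi N)}+4/N$.

For the lower bound, let $d=\sqrt{(\log N)/N}<1$, and let $\theta$ be the odd function with $\theta(x)=|x-d|-d$ for $x\ge0$.
It is $1$-Lipschitz, and
\[
\theta(d+u)-\theta(d)=|u|-2(-u-2d)_+ .
\]
Let $\nu$ be the law on $\{\pm1\}$ with mean $d$, and let $y=d$. Hoeffding's inequality gives
\[
\E(-S/N-2d)_+\le\int_{2d}^\infty e^{-Nu^2/2}\,du\le\frac{e^{-2Nd^2}}{2Nd}\le\frac1{N^2}.
\]
Moreover,
$\sqrt{(1-d^2)(N-1)}\ge\sqrt N-(1+\log N)/\sqrt N\ge\sqrt N-2/\sqrt e$.
Since $\sqrt{2/\pi}\cdot2/\sqrt e<1$, inequality~\eqref{eq:clt} yields
\[
b_N(\theta;\nu,y)\ge\sqrt{\frac2{\pi N}}-\frac3N-\frac2{N^2}\ge\sqrt{\frac2{\pi N}}-\frac4N .
\]
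Reflecting $\nu$ and $y$ about $0$ changes the sign of $b_N$. Hence $\Delta_N(\theta)$ obeys the same lower bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cosh}]
Condition on $\tau^1$, and let $U_t=\sum_{s'}L_t(s^1_t,a^1_t,s')(\mu^N_t-\mu^*_t)(s')$.
Then $NU_t=c+\sum_{k=2}^N(X_k-\E X_k)$, where $c$ is a constant with $|c|\le2$ and the $X_k\in I$ are independent.
Lemma~\ref{lem:phi} gives
\[
\E[e^{\pm\lambda DU_t}\,|\,\tau^1]\le e^{\pm\lambda Dc/N}e^{(N-1)\phi(\lambda D/N)} .
\]
Since $|\Xi^1|\le K\sum_t|U_t|$, convexity gives $\cosh(\lambda\Xi^1)\le\frac1{H+1}\sum_t\cosh(\lambda DU_t)$.
This proves the first inequality, and the second follows from~\eqref{eq:phi}.
For $\tilde\Xi^i$, the same argument applies with $c=0$ and with $N-k$ independent summands.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fluct}]
Let $\hat p_t$ and $p^*_t$ be the empirical and limiting laws of the histories $h=(s_0,a_0,\dots,s_t)$.
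We append a deterministic dummy state $s_{H+1}$, so that $\hat p_{H+1}=\hat p$ and $p^*_{H+1}=p^*$.
Let $\mathcal F_t$ be generated by the histories of all agents up to their states at time $t$. Define
\[
\Phi_t(p)(h,a,s')=p(h)\,\pi^*_t(a|s_t)\,\T(s'|s_t,a,\mu^p),
\]
where $\mu^p$ is the law of $s_t$ under $p$, and where the last factor is omitted for $t=H$.
Then $p^*_{t+1}=\Phi_t(p^*_t)$ and $\hat p_{t+1}=\Phi_t(\hat p_t)+e_{t+1}$.
Given $\mathcal F_t$, the error $e_{t+1}$ is an average of $N$ independent, centered and bounded vectors.
Hence $\E|e_{t+1}|^4=\OO(N^{-2})$, and the same holds for $\hat p_0-p^*_0$.
Since $\Phi_t$ is Lipschitz, induction gives $\E|\hat p_t-p^*_t|^4=\OO(N^{-2})$ for all $t\le H+1$.

Now let $\alpha>0$. The gradient of $\Phi_t$ is $\alpha$-H\"older, so Taylor's formula gives
\[
|\E\hat p_{t+1}-p^*_{t+1}|\le C|\E\hat p_t-p^*_t|+C\,\E|\hat p_t-p^*_t|^{1+\alpha}.
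\]
As $\E\hat p_0=p^*_0$, we get $|\E\mu^N_t-\mu^*_t|=\OO(\eta_N)$.
Expanding $\xi_t(s,a,\cdot)$ at its zero $\mu^*_t$ now gives $\E\,\xi_t(s,a,\mu^N_t)=\OO(\eta_N)$.

Finally, let $n_t$ be the fraction of agents whose history has $p^*_t$-probability zero.
Then $n_0=0$ almost surely, and $n_H=\hat p(\Z)$ because $\pi^*$ is positive.
For the same reason, a history of positive probability can become null only through a transition for which $g=\T(s'|s,a,\cdot)$ vanishes at $\mu^*_t$.

Consider such a $g$, and the face of the simplex spanned by the support of $\mu^*_t$.
The point $\mu^*_t$ lies in the relative interior of this face and minimizes $g\ge0$.
So the derivative of $g$ at $\mu^*_t$ vanishes along the face.
The measure $\mu^N_t$ puts mass at most $n_t$ outside the support of $\mu^*_t$, and hence lies within distance $2n_t$ of the face.
Taylor's formula gives $g(\mu^N_t)\le C(n_t+|\mu^N_t-\mu^*_t|^{1+\alpha})$. Therefore
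\[
\bar n:=\E[n_{t+1}|\mathcal F_t]\le C\big(n_t+|\mu^N_t-\mu^*_t|^{1+\alpha}\big).
\]
Given $\mathcal F_t$, the variable $n_{t+1}$ is an average of $N$ independent indicators, so $\E n_{t+1}^2\le\E\bar n^2+\E\bar n/N$.
Since $2+2\alpha\le4$, we have $\E|\mu^N_t-\mu^*_t|^{2+2\alpha}=\OO(\eta_N^2)$.
As $1/N\le\eta_N$, induction gives $\E n_t^2=\OO(\eta_N^2)$ for all $t\le H$.
\end{proof}

\end{document}
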